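# DIMENSION-FREE NONSINGULARITY CONDITIONS FOR THE FISCHER–BURMEISTER SYSTEM OF CONVEX NONLINEAR SDPS WITH RANDOM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programs of order $n$ with a convex objective of bounded Hessian, under primal and dual Slater conditions with a fixed margin. The equality constraints are Gaussian, and their number is a fraction of $n(n+1)/2$ bounded away from 0 and 1. The cost and the right-hand side carry a small Gaussian perturbation of fixed relative size. No solution is planted. With probability $1-O(e^{-cn})$, the inverse Jacobian of the Fischer–Burmeister (FB) system at the Karush–Kuhn–Tucker (KKT) point is bounded independently of $n$, and the FB residual gives a dimension-free error bound outside a doubly exponentially small ball. If the Hessians of the objective are uniformly comparable, as for linear and quadratic objectives, the same bound holds for all of Clarke's Jacobians on a ball of radius proportional to $\sqrt n$. The extragradient method then converges linearly at a rate independent of $n$. These results rest on a theorem for an arbitrary closed convex function under random constraints: at a KKT point of bounded normalized size, dimension-free nonsingularity holds, with high probability, exactly when a positive fraction of the directions are curved.

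**Key words.** nonlinear semidefinite programming, FB system, Clarke's Jacobian, strong regularity, error bound, random convex program

**AMS subject classifications.** 90C22, 90C25, 90C31, 60B20

## 1. Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$ with the Frobenius inner product, let $N=n(n+1)/2$ be its dimension, and let $\mathbb S^n_+$ be the positive semidefinite cone. Consider the nonlinear semidefinite program (NLSDP)

$$
\min_{X\in\mathbb S^n}\ f(X)-\sigma\langle \Gamma_2,X\rangle\quad\text{s.t.}\quad \mathcal AX=b:=\mathcal A(X_0+\sigma\Gamma_1),\quad X\in\mathbb S^n_+ . \tag{1}
$$

The function $f$ and the matrix $X_0$ are deterministic, and $\mathcal A,\Gamma_1,\Gamma_2$ are independent. In an orthonormal basis, $\mathcal A:\mathbb S^n\to\mathbb R^m$ has independent centered Gaussian entries of variance $1/N$, and $\Gamma_i\in\mathbb S^n$ has independent centered Gaussian coordinates of variance $n/N$. The spectral norm of $\Gamma_i$ is then close to 2. We fix $\theta\in(0,1/2)$ and $\sigma\in(0,\theta/6]$ and assume the following.

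- **(A1)** $\theta N\le m\le(1-\theta)N$.
- **(A2)** $f$ is twice continuously differentiable on $\mathbb S^n$, and $0\preceq\nabla^2f\preceq\theta^{-1}I$.
- **(A3)** $X_0\succeq\theta I$ and $\nabla f(X_1)\succeq\theta I$ for some $X_1\in\mathbb S^n$, where $\|X_0\|$, $\|X_1\|$ and $\|\nabla f(X_1)\|$ are at most $\sqrt n/\theta$.

Assumption (A3) is a quantitative form of the primal and dual Slater conditions. Some statements also require

- **(A4)** $\nabla^2f(X)\succeq\theta\nabla^2f(X')$ for all $X,X'\in\mathbb S^n$.

This holds for linear and convex quadratic objectives, and for $f(X)=\langle C_0,X\rangle+f_0(\mathcal BX)$ with $\mathcal B$ linear and $\theta I\preceq\nabla^2f_0\preceq I$.

With the FB function $\Phi_{\rm FB}(X,Y)=X+Y-\sqrt{X^2+Y^2}$, the KKT conditions of (1) become the FB system

$$
E_{\rm FB}(X,\mu,Y):=\begin{bmatrix}\nabla f(X)-\sigma\Gamma_2+\mathcal A^*\mu-Y\\ \mathcal AX-b\\ \Phi_{\rm FB}(X,Y)\end{bmatrix}=0 .
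$$

At a local minimizer of an NLSDP satisfying Robinson's constraint qualification, Sun [17] characterized strong regularity [16] through Clarke's Jacobian of the natural residual system; see Chan and Sun [6] for linear SDPs. Bi, Pan, and Chen [3] obtained the corresponding characterization for the FB system. These theorems do not need strict complementarity, but they are qualitative. They bound neither the inverse Jacobian nor the size of the region in which it exists. The genericity theorem of Alizadeh, Haeberly, and Overton [1] is also qualitative, and the recent local linear rates for splitting methods [9, 13] depend on the instance. This raises a question that matters for large problems: does the nonsingularity of a typical FB system deteriorate as $n$ grows?

Existing probabilistic work addresses related questions. Amelunxen and Bürgisser [2] found the distribution of the optimal rank of a Gaussian SDP. Ding and Udell [10] studied the conditioning of low rank SDPs. The preprints [21, 22] concern the rank and stability of random SDPs and their solvability in polynomial time. For random linear programs with a prescribed solution, Xiong [20] proved iteration bounds polynomial in the dimension. Dimension-free rates are known in signal recovery [15], where the target is chosen independently of the constraints. In (1) the solution, its rank, and its eigenvectors all depend on $\mathcal A$, and we know of no earlier dimension-free bound in this setting.

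We show that there is no deterioration. Under (A1)–(A3), with high probability, the inverse Jacobian at the KKT point is bounded by a constant depending only on $\theta$ and $\sigma$. The same is true of the error bound constant, down to distance $\exp(-e^{cn^2})$. Under (A4) this restriction disappears, and Clarke's Jacobians are uniformly nonsingular on a ball of radius $c\sqrt n$ (Theorem 4.1). For large $n$ that ball contains complementary pairs with a common kernel of dimension proportional to $n$, so the nonsmooth analysis of [3] is needed even though the solution itself is strictly complementary. As a consequence, a linear SDP of the form (1) satisfying (A1) and (A3) is solved to normalized accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ passes over its data and as many eigenvalue decompositions.

The main step, Theorem 3.1, holds for every closed proper convex function. It shows that, at KKT points of bounded normalized size, a single scalar measure of curvature decides whether the conditioning is dimension-free. This curvature vanishes for linear programs and is bounded below for (1).

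The proof decouples the solution from the constraints by a computation of Kac–Rice type. Celentano, Fan, and Mei [5] used the Kac–Rice method for a different local convexity problem, and our determinant average resembles those of finite free probability [14]. The trace relation that results is familiar from Gaussian min–max analysis [19]. That analysis controls optimal values only up to their fluctuations, so it does not reach the Jacobian or the small scales required here.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ the operator norm, and $\|\cdot\|_*$ the nuclear norm. We write $\mathbb B$ for the closed unit ball, $\Pi$ for the projection onto $\mathbb S^n_+$, and $\mathcal L_X(G)=XG+GX$. For a subspace $L$, the projectors onto $L$ and $L^\perp$ are $P$ and $P^\perp$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^N$, and $\phi$ its density. The positive constants $C,c$ may change from line to line. They depend on the fixed parameters but never on the dimension or the objective. An event is *negligible* if its probability is at most $Ce^{-cN}$. By enlarging $C$, we may always assume that $N$ is large. Events defined by the existence of a vector are projections of Borel sets, and hence are measurable.

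## 2. Preliminary results

The Gaussian width of a bounded set $T\subset\mathbb R^N$ is $\operatorname{wd}(T)=\mathbb E\sup_{d\in T}\langle\xi,d\rangle$, with $\operatorname{wd}(\emptyset)=0$. It is additive under sums of nonempty sets, and $\operatorname{wd}(AT)\le\|A\|_2\operatorname{wd}(T)$ for linear $A$ by the Sudakov–Fernique inequality.

We use two standard estimates [8, Theorems II.11 and II.13]. First, $\mathbb P(\|\Gamma_i\|_2>2+t)\le2e^{-nt^2/4}$. Second, for $k\le l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$. The first estimate gives

$$
\operatorname{wd}(\mathcal N_\epsilon)\le C\epsilon\sqrt N,\qquad \mathcal N_\epsilon:=\{G\in\mathbb S^n:\|G\|_*\le\epsilon\sqrt n\}. \tag{2}
$$

**Lemma 2.1.** *Fix $\delta>0$. Let $L'$ be a uniformly random subspace of a fixed subspace $V\subseteq\mathbb R^N$, of codimension $m-1$ or $m$ in $V$. If $\operatorname{wd}(T)^2\le m-\delta N$, then the event that some unit vector of $L'$ lies within distance $\delta/4$ of $T$ is negligible.*

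*Proof.* By Gordon's theorem [12] (see [7, Corollary 3.3]), a uniformly random subspace of codimension $k$ misses a subset of the unit sphere of width at most $\sqrt{k-1}-t$ with probability at least $1-e^{-t^2/2}$. The unit vectors of $V$ within distance $\delta/4$ of $T$ form a set of width at most $\sqrt{m-\delta N}+\delta\sqrt N/4\le\sqrt{m-2}-\delta\sqrt N/8$. ∎

**Lemma 2.2.** *Let $e,e'\in\mathbb R^N$ be orthonormal, and let $L$ be uniform among the subspaces of codimension $m$ with $e\in L$ and $e'\in L^\perp$. For $0\preceq W\preceq I$ put $J=P^\perp W+P(I-W)$. Then $\det J\ge0$, and for every $t>0$,*

$$
\big(\mathbb E(\det J)^2\big)^{1/2}\le m\,\mathbb E\det J\le m\binom{N-2}{m-1}^{-1}t^{-m}\det(tW+I-W).
$$

*Proof.* Choose coordinates in which $W=\operatorname{diag}(w_i)$, and let the rows of $O$ be an orthonormal basis of $L^\perp$ beginning with $e'$. Laplace expansion and Jacobi's identity for complementary minors of an orthogonal matrix give

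$$
\det J=\sum_{|\alpha|=m}(\det O_\alpha)^2\prod_{i\in\alpha}w_i\prod_{i\notin\alpha}(1-w_i)\ \ge 0, \tag{3}
$$

where $O_\alpha$ consists of the columns indexed by $\alpha$.

Put $V=\{e,e'\}^\perp$. The last $m-1$ rows of $O$ span a uniformly random subspace of $V$. In the coordinate subspace indexed by $\alpha$, take an orthonormal basis whose last $m-1$ vectors are orthogonal to $e'$. Expanding along the first row shows that $|\det O_\alpha|$ is a deterministic multiple of a variable distributed as $\Delta$, the absolute value of the leading minor of order $m-1$ of a Haar orthogonal matrix of order $N-2$.

Let $\Xi$ be an $(m-1)\times(N-2)$ standard Gaussian matrix with leading square block $\Xi_0$. Then $(\det\Xi_0)^2$ has the law of $\det(\Xi\Xi^T)\Delta^2$ with independent factors. It also has the law of a product of independent $\chi^2_1,\dots,\chi^2_{m-1}$ variables. Hence

$$
\frac{\mathbb E\Delta^4}{(\mathbb E\Delta^2)^2}\le\prod_{j=1}^{m-1}\frac{j+2}{j}\le m^2 .
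$$

Minkowski's inequality applied to (3) proves the first bound.

For the second, let $o_3,\dots,o_N$ be a Haar orthonormal basis of $V$. For $\alpha\subseteq\{3,\dots,N\}$ let $J_\alpha$ correspond to $L^\perp=\operatorname{span}\{e',o_i:i\in\alpha\}$. Put $B=tW+I-W$. Multilinearity in the rows gives

$$
\sum_\alpha t^{|\alpha|}\det J_\alpha=\det\big(e'e'^TWB^{-1}+ee^T(I-W)B^{-1}+P_V\big)\det B\le t^{-1}\det B .
$$

The last step is Hadamard's inequality, with $\|WB^{-1}\|_2\le1/t$ and $\|(I-W)B^{-1}\|_2\le1$. All terms of the sum are nonnegative. Keep those with $|\alpha|=m-1$ and take expectations. ∎

We next recall the facts about $\Phi_{\rm FB}$ that we need. Put $S=S(X,Y)=\sqrt{X^2+Y^2}$. By [3, Corollary 3.1 and Proposition 2.2], the Lipschitz function $\Phi_{\rm FB}$ is differentiable exactly where $S\succ0$, and there its derivative $\mathcal D$ satisfies

$$
\mathcal D(G,H)=\mathcal L_S^{-1}(\mathcal L_{S-X}G+\mathcal L_{S-Y}H),\qquad \|G+H-\mathcal D(G,H)\|\le\|(G,H)\|. \tag{4}
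$$

In particular $S(\cdot,\cdot)$ is nonexpansive. The inequality in (4) passes to limits and convex combinations, and squaring it gives

$$
\langle G,H\rangle\le\|G+H\|\,\|\mathcal D(G,H)\| . \tag{5}
$$

Let $\Phi_{\rm NR}(X,Y)=X-\Pi(X-Y)$. The pair $(X-\Phi_{\rm NR},Y-\Phi_{\rm NR})$ is complementary, so nonexpansiveness of $S$ gives $\|\Phi_{\rm FB}-2\Phi_{\rm NR}\|\le\sqrt2\|\Phi_{\rm NR}\|$. This recovers the known estimate [4]

$$
(2-\sqrt2)\|\Phi_{\rm NR}\|\le\|\Phi_{\rm FB}\|\le(2+\sqrt2)\|\Phi_{\rm NR}\|. \tag{6}
$$

## 3. Decoupling and curvature

In this section $g$ is any closed proper convex function on $\mathbb R^N$, and $m$ satisfies (A1). Let $L$ be a uniformly random subspace of codimension $m$, and let $p,q$ be standard Gaussian vectors, all three independent. Consider

$$
\min\ g(x)-\langle q,x\rangle\quad\text{s.t.}\quad x\in p+L. \tag{7}
$$

We parametrize the graph of $\partial g$ by $x=\operatorname{prox}_g(z)$ and $y=z-x$. The KKT points of (7) are the zeros of

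$$
F(z)=P^\perp(x-p)+P(y-q).
$$

Up to a constant, $2F(z)-z$ equals $(P^\perp-P)(x-y)$, so $F$ is firmly nonexpansive. For almost every $z$ the derivative $W=W(z)$ of $\operatorname{prox}_g$ exists, is symmetric, and satisfies $0\preceq W\preceq I$. At such points $F'(z)=J=P^\perp W+P(I-W)$, and we define the *curvature*

$$
\kappa(z)=N^{-1}\operatorname{tr}\big(W(I-W)\big).
$$

An eigenvalue of $W$ equal to 1 corresponds to a flat direction of $g$, and an eigenvalue equal to 0 to a flat direction of the conjugate $g^*$. Thus $\kappa$ measures the proportion of the remaining directions.

Replacing $(g,p,q,L)$ by $(g^*,q,p,L^\perp)$ interchanges $x$ with $y$ and $W$ with $I-W$. It preserves $z$, $F$, $\kappa$ and (A1). We refer to this as *duality*.

**Lemma 3.1.** *Almost surely, $F$ has at most one zero $\bar z$, and at such a zero $W$ exists and $J$ is nonsingular. Put $\bar u=\bar x-p$ and $\bar v=\bar y-q$. Given $L$, the point $\bar z$ has the subprobability density $\phi(P^\perp x+Py)\det J\le1$. Given $(L,\bar z)$, the vectors $\bar u-P\bar x$ and $\bar v-P^\perp\bar y$ are independent standard Gaussian vectors in $L$ and $L^\perp$.*

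*Proof.* Given $L$, the vectors $P^\perp p+Pq$, $Pp$ and $P^\perp q$ are independent and standard Gaussian in $\mathbb R^N$, $L$ and $L^\perp$. The equation $F(z)=0$ reads $P^\perp x+Py=P^\perp p+Pq$, and its left side is Lipschitz in $z$. By the area formula, the points where $W$ does not exist or $J$ is singular have a null image. Almost surely, therefore, every zero is isolated. The zero set of a continuous monotone map is convex, so there is at most one zero. The area formula also gives the density, and $\det J\le1$ because $\|J\|_2\le1$. Finally, $\bar u=P\bar x-Pp$ and $\bar v=P^\perp\bar y-P^\perp q$. ∎

Fix $R\ge1$, and call $z$ *bounded* if $\|x\|,\|y\|\le R\sqrt N$. Put $K=\max\{R+2,2/\sqrt\theta\}$. Call $(u,v)$ *admissible* if $u\perp v$ and both norms lie in $[\sqrt N/K,K\sqrt N]$. For such a pair set

$$
\lambda=\sqrt{\frac{N-m}{m}}\,\frac{\|u\|}{\|v\|},\qquad B_\lambda=W+\lambda(I-W),\qquad W_\lambda=WB_\lambda^{-1}.
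$$

Then $1/\lambda_0\le\lambda\le\lambda_0:=K^2/\sqrt\theta$, and a comparison of eigenvalues gives

$$
W_\lambda\preceq\lambda_0W,\qquad I-W_\lambda\preceq\lambda_0(I-W),\qquad W(I-W)\preceq\lambda_0W_\lambda(I-W_\lambda). \tag{8}
$$

Let $\mathbb P_{u,v}$ be the law under which $z$ and $L$ are *independent*, $L$ is uniform subject to $u\in L$ and $v\in L^\perp$, and $z$ has density proportional to $\phi(x-u)\phi(y-v)\det B_\lambda$. The next proposition transfers estimates from these laws to (7), at the price of a square root and a polynomial factor.

**Proposition 3.1.** *Let $\mathcal E$ be a measurable set of tuples $(z,L,u,v)$ with $(u,v)$ admissible. Then*

$$
\mathbb P\big((\bar z,L,\bar u,\bar v)\in\mathcal E\big)\le CN^{C}\sup_{u,v}\Big(\mathbb E_{u,v}\big[\mathbf 1_{\mathcal E}\,e^{-4(\operatorname{tr}W_\lambda-m)^2/N}\big]\Big)^{1/2}.
$$

*Proof.* By Lemma 3.1, given $L$, the triple $(\bar z,\bar u,\bar v)$ has density $\phi(x-u)\phi(y-v)\det J$ on $\mathbb R^N\times L\times L^\perp$. Use polar coordinates $u=se$ and $v=te'$, and let $\omega_k$ be the area of the unit sphere of $\mathbb R^k$. The probability equals

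$$
\omega_m\omega_{N-m}\iint s^{N-m-1}t^{m-1}\,\mathbb E_{e,e'}\!\int\phi(x-se)\phi(y-te')\,\mathbb E_L[\mathbf 1_{\mathcal E}\det J]\,dz\,ds\,dt. \tag{9}
$$

Here $s,t$ range over $[\sqrt N/K,K\sqrt N]$, the pair $(e,e')$ is uniformly distributed among orthonormal pairs, and $L$ is distributed as in Lemma 2.2.

Put $a_1=\sqrt m/s$ and $a_2=\sqrt{N-m}/t$, so that $\lambda=a_2/a_1$. Hoeffding's lemma gives

$$
\inf_{\ell>0}\ell^{-m}\det(\ell W_\lambda+I-W_\lambda)\le e^{-2(\operatorname{tr}W_\lambda-m)^2/N}.
$$

Applying Lemma 2.2 with the parameter $\ell/\lambda$, we obtain

$$
\big(\mathbb E_L(\det J)^2\big)^{1/2}\le m\binom{N-2}{m-1}^{-1}a_1^{-m}a_2^{m-N}\det(a_1B_\lambda)\,e^{-2(\operatorname{tr}W_\lambda-m)^2/N}.
$$

Now use the Cauchy–Schwarz inequality, first in $L$ and then in $z$. It bounds (9) by the supremum in the statement multiplied by

$$
mA\iint(st)^{N-1}M(s,t)\,ds\,dt, \tag{10}
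$$

where

$$
A=\frac{\omega_m\omega_{N-m}}{\binom{N-2}{m-1}m^{m/2}(N-m)^{(N-m)/2}},\qquad M=\mathbb E_{e,e'}\!\int\phi(x-se)\phi(y-te')\,dU .
$$

In $M$ we have substituted $U=a_1x+a_2y$. This is a bi-Lipschitz bijection of $\mathbb R^N$ with derivative $a_1B_\lambda$.

It remains to bound (10) by a polynomial. Put $a^2=a_1^2+a_2^2$ and

$$
n_1=\frac{\sqrt m\,e+\sqrt{N-m}\,e'}{\sqrt N},\qquad n_2=\frac{\sqrt{N-m}\,e-\sqrt m\,e'}{\sqrt N}.
$$

The pair $(n_1,n_2)$ is again uniformly distributed. Rotating the two arguments of $\phi$ gives

$$
\phi(x-se)\phi(y-te')=\phi\Big(\frac{U-\sqrt N n_1}{a}\Big)\,\phi(U'-rn_2),\qquad r=\frac{sta}{\sqrt N},
$$

where $U'$ does not depend on $n_2$.

The integral of the standard Gaussian density over any sphere in $\mathbb R^{N-1}$ is at most $N$. Indeed, the unit normal $\nu$ satisfies $\sum_i|\nu_i|\ge1$, and projection along the $i$th axis bounds the $i$th term by $2/\sqrt{2\pi}$. Hence, given $n_1$ and $z$, the mean of $\phi(U'-rn_2)$ is at most $N/(\omega_{N-1}r^{N-2})$. The other factor integrates over $U$ to $a^N$. Therefore

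$$
(st)^{N-1}M(s,t)\le sta^2N^{N/2}/\omega_{N-1}.
$$

By Stirling's formula, up to factors polynomial in $N$, we have $\omega_k=(2\pi e/k)^{k/2}$ and $\binom{N-2}{m-1}=N^Nm^{-m}(N-m)^{m-N}$. The exponential factors in $AN^{N/2}/\omega_{N-1}$ cancel, so (10) is at most $CN^C$. ∎

Given $(u,v)$, call $z$ *$\delta$-balanced* if $|\operatorname{tr}W_\lambda-m|\le\delta N$.

**Corollary 3.1.** *Fix $\delta>0$.*

(a) *Outside a negligible event, if $\bar z$ exists and is bounded, then $(\bar u,\bar v)$ is admissible and $\bar z$ is $\delta$-balanced.*

(b) *Let $\mathcal H(z,L)\subseteq L\setminus\{0\}$ be empty unless $z$ is bounded. Suppose that the event*

$$
z\text{ is }\delta\text{-balanced and some }h\in\mathcal H(z,L)\text{ satisfies }\operatorname{dist}(h,\mathbb Ru)\ge K^{-2}\|h\| \tag{11}
$$

*is negligible under $\mathbb P_{u,v}$, uniformly over admissible pairs. Then the event that $\bar z$ exists and $\mathcal H(\bar z,L)\ne\emptyset$ is negligible.*

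*Proof.* Condition on $(L,\bar z)$ with $\bar z$ bounded, and fix a nonzero $h\in L$. By Lemma 3.1 and the tail bounds for $\chi^2$ variables, outside a negligible event $(\bar u,\bar v)$ is admissible and $\operatorname{dist}(\bar u,\mathbb Rh)\ge\sqrt N/K$. The sine of the angle between $\bar u$ and $h$ is then at least $K^{-2}$. Part (a) follows from this and Proposition 3.1. For (b), whenever $\mathcal H(\bar z,L)\ne\emptyset$, the event (11) occurs with an admissible $(\bar u,\bar v)$ with conditional probability at least $1/2$. Apply Proposition 3.1 to (11). ∎

Now fix $\kappa_0>0$ and put $\delta=\min\{\theta/4,\kappa_0/(32\lambda_0)\}$. Call $z$ *typical* if it is bounded, it is $\delta$-balanced, and $\kappa(z)\ge\kappa_0$. By (8), a typical point satisfies

$$
\operatorname{tr}W_\lambda\le m+\delta N,\qquad \operatorname{tr}\big(W_\lambda(I-W_\lambda)\big)\ge32\delta N. \tag{12}
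$$

Write $e=u/\|u\|$ and $D_z(h)=g(x+h)-g(x)-\langle y,h\rangle\ge0$. The next lemma shows that curvature at one point limits the nearly flat directions at a finite distance, although $g$ has no smoothness. The reason is that a point with too many flat directions is surrounded by points of much higher probability density.

**Lemma 3.2.** *There is a constant $\rho>0$ with the following property. Let $(u,v)$ be admissible, $|\tau|\le\rho\sqrt N$ and $0<r\le\rho\sqrt N$. Put*

$$
T_z(\tau,r)=\{d\in\mathbb B: D_z(\tau e+rd)\le\rho r^2\}.
$$

*Then*

$$
\mathbb P_{u,v}\big(z\text{ is typical and }\operatorname{wd}(T_z(\tau,r))^2>m-\delta N\big)\le4\delta^{-1}e^{-\delta N}.
$$

*Proof.* The map $z\mapsto\zeta=x+2\lambda y$ is a bi-Lipschitz bijection with derivative $B_{2\lambda}$. Under $\mathbb P_{u,v}$ the density of $\zeta$ is therefore

$$
\pi(\zeta)=\text{const}\cdot\phi(x-u)\phi(y-v)e^{-\Theta},\qquad \Theta=\log\frac{\det B_{2\lambda}}{\det B_\lambda}.
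$$

If $w_i'$ and $w_i''$ are the eigenvalues of $W_\lambda$ and $W_{2\lambda}$, then

$$
\Theta=\sum_i\log(2-w_i')=\sum_i\log\frac{2}{1+w_i''}.
$$

By concavity, $\log(1+t)\ge t\log2+t(1-t)/8$ on $[0,1]$. Consequently

$$
(N-\operatorname{tr}W_\lambda)\log2+\tfrac18\operatorname{tr}\big(W_\lambda(I-W_\lambda)\big)\le\Theta\le(N-\operatorname{tr}W_{2\lambda})\log2. \tag{13}
$$

Let $\varphi$ be the conjugate of $\frac12\|\cdot\|^2+2\lambda g$. Then $\nabla\varphi(\zeta)=x$ is Lipschitz, and the Laplacian of $\varphi$ is $\Delta\varphi=\operatorname{tr}W_{2\lambda}\in[0,N]$ almost everywhere. For every vector $\eta$,

$$
\varphi(\zeta+\eta)-\varphi(\zeta)-\langle x,\eta\rangle=\max_h\big\{\langle\eta,h\rangle-\tfrac12\|h\|^2-2\lambda D_z(h)\big\}. \tag{14}
$$

Fix a typical $z$ with $\operatorname{wd}(T_z(\tau,r))^2>k:=m-\delta N$, and put $s=r/\sqrt k$. For $\eta=\tau e$, the right side of (14) is at most $\tau^2/2$. For $\eta=\tau e+s\xi$, the choices $h=\tau e+rd$ with $d\in T_z(\tau,r)$ show that its expectation is at least $\tau^2/2+sr\sqrt k-r^2/2-2\lambda\rho r^2$. Thus

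$$
\mathbb E\varphi(\zeta+\tau e+s\xi)-\varphi(\zeta+\tau e)\ge\tfrac12s^2k(1-4\lambda\rho).
$$

By the heat equation, the left side equals $\frac12s^2\,\mathbb E\Delta\varphi(\zeta+\chi)$. Here $\chi=\tau e+s\sqrt\vartheta\,\xi$, and $\vartheta$ is independent of $\xi$ and uniform on $[0,1]$. For small $\rho$ we obtain $\mathbb E\Delta\varphi(\zeta+\chi)\ge m-\frac32\delta N$. Hence $\Delta\varphi(\zeta+\chi)\ge m-2\delta N$ with probability at least $\delta/2$. With probability at least $\delta/4$, we have in addition $\|\chi\|\le C\rho\sqrt N$.

On this event, (12) and (13) give

$$
\Theta(\zeta)-\Theta(\zeta+\chi)\ge(4-3\log2)\delta N\ge\tfrac32\delta N.
$$

The vectors $x$ and $y$ move by at most $C\rho\sqrt N$, so $\log[\phi(x-u)\phi(y-v)]$ changes by at most $C\rho N$. This is at most $\delta N/2$ for small $\rho$, and then $\pi(\zeta+\chi)\ge e^{\delta N}\pi(\zeta)$. Every point of the event in the lemma therefore satisfies

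$$
\pi(\zeta)\le4\delta^{-1}e^{-\delta N}\,\mathbb E\pi(\zeta+\chi).
$$

The law of $\chi$ does not depend on $\zeta$, so integration over $\zeta$ finishes the proof. ∎

The following infinitesimal counterpart tolerates errors of small width, which need not have small norm.

**Proposition 3.2.** *There is a constant $\epsilon_0>0$ with the following property. Let $\mathcal K(z)$ be a deterministic Borel family of compact convex sets containing $0$, with $\operatorname{wd}(\mathcal K(z))\le\epsilon_0\sqrt N$. Outside a negligible event, if $\bar z$ exists, is bounded, and satisfies $\kappa(\bar z)\ge\kappa_0$, then*

$$
(I-W)h\notin\mathcal K(\bar z)\ \text{ for all unit }h\in L,\qquad Wh\notin\mathcal K(\bar z)\ \text{ for all unit }h\in L^\perp,
$$

*where $W=W(\bar z)$.*

*Proof.* By duality it suffices to prove the first assertion. We apply Corollary 3.1(b), so fix a typical $z$ under $\mathbb P_{u,v}$. Let $V_1$ be spanned by the eigenvectors of $W_\lambda$ with eigenvalues at least $1-\delta$. By (12),

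$$
\dim V_1\le\operatorname{tr}W_\lambda^2+2\delta N\le m-29\delta N.
$$

Let $A$ be the inverse of $I-W$ on $V_1^\perp$, extended by zero on $V_1$. By (8), $\|A\|_2\le\lambda_0/\delta$.

Suppose that a unit vector $h\in L$ satisfies $(I-W)h\in\mathcal K(z)$ and $h=\tau e+rd$, where $r\ge K^{-2}$ and $d$ is a unit vector of $L\cap e^\perp$. Then

$$
d\in T:=\mathbb B\cap\big(V_1+\mathbb Re+K^2A\mathcal K(z)\big).
$$

Splitting $\xi$ along $V_1+\mathbb Re$ and its orthogonal complement gives

$$
\operatorname{wd}(T)\le\sqrt{\dim V_1+1}+C\epsilon_0\sqrt N\le\sqrt{m-\delta N}
$$

for small $\epsilon_0$. The subspace $L\cap e^\perp$ is independent of $z$ and uniform of codimension $m-1$ in $\{u,v\}^\perp$. By Lemma 2.1, the existence of such a $d$ is negligible. ∎

We can now prove the main result of this section.

**Theorem 3.1.** *Fix $\theta\in(0,1/2)$, $R\ge1$ and $\kappa_0>0$. There are constants $C,c>0$ depending only on these numbers, and $c_0>0$ depending only on $\theta$, such that the following holds for every closed proper convex $g$ and every $m$ satisfying* (A1). *With probability at least $1-Ce^{-cN}$, any KKT point $\bar z$ of* (7) *with $\|\bar x\|,\|\bar y\|\le R\sqrt N$ has these two properties.*

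(a) *If $\kappa(\bar z)\ge\kappa_0$, then $\|F'(\bar z)^{-1}\|_2\le C$, and*

$$
\|F(z)\|\ge c\min\{\|z-\bar z\|,\sqrt N\}\quad\text{whenever }\|z-\bar z\|\ge\exp(-e^{cN}).
$$

(b) *If $\kappa(\bar z)\le\kappa_0$, then $\|F'(\bar z)^{-1}\|_2\ge c_0\kappa_0^{-1/3}$.*

*Proof.* For vectors $h,k$ with $\langle h,k\rangle\ge0$, the Cauchy–Schwarz inequality gives

$$
\langle h,k\rangle=\langle P^\perp h+Pk,\,P^\perp k+Ph\rangle\le\|P^\perp h+Pk\|\,\|h+k\|. \tag{15}
$$

*Step 1: The inverse Jacobian in* (a). Suppose that $\|d\|=1$ and $\|Jd\|\le\epsilon$. Put $h=Wd$ and $k=(I-W)d$. Then $\|P^\perp h\|,\|Pk\|\le\epsilon$. By (15), the vector $(I-W)h=Wk=W(I-W)d$ has norm at most $\sqrt\epsilon$. For small $\epsilon$, one of $Ph$ and $P^\perp k$ has norm at least $1/3$. After normalization, it contradicts Proposition 3.2 with $\mathcal K=\epsilon_0\mathbb B$.

*Step 2: Excluding flat vectors.* Let $\epsilon,c_1>0$ be small constants, and put $\eta=\exp(-e^{c_1N})$. Call $h$ *flat* at $z$ if

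$$
\eta/2\le\|h\|\le\epsilon\sqrt N,\qquad\|P^\perp h\|\le\epsilon\|h\|,\qquad D_z(h)\le\epsilon\|h\|^2 .
$$

We claim that the event that $\bar z$ is bounded, has $\kappa(\bar z)\ge\kappa_0$, and admits a flat vector is negligible. Apply Corollary 3.1(b) to the vectors $Ph$. We may then work under $\mathbb P_{u,v}$ with a typical $z$, and assume that $Ph=\tau'e+r'd$, where $d$ is a unit vector of $L\cap e^\perp$ and $r'\ge\|h\|/(2K^2)$.

Put $\epsilon_1=2K^2\epsilon\le1/3$, so that $\|P^\perp h\|\le\epsilon_1r'$. Let $r$ be the least integer power of $1+\epsilon_1$ with $r\ge(1+3\epsilon_1)r'$, and let $\tau$ be an integer multiple of $\epsilon_1r$ nearest to $\tau'$. The vector $d'=(h-\tau e)/r$ satisfies

$$
\|d'\|\le\frac{1+\epsilon_1}{1+3\epsilon_1}+\epsilon_1\le1,\qquad\|d'-d\|\le C\epsilon,\qquad D_z(\tau e+rd')\le4K^4\epsilon r^2 .
$$

For small $\epsilon$, we thus have $|\tau|,r\le\rho\sqrt N$, and $d$ lies within $\delta/4$ of $T_z(\tau,r)$. For each fixed $(\tau,r)$, Lemmas 3.2 and 2.1 bound the probability of this by $Ce^{-c_2N}$, with $c_2$ independent of $c_1$. At most $Ce^{c_1N}$ pairs $(\tau,r)$ can occur. The choice $c_1=c_2/2$ proves the claim.

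*Step 3: The error bound in* (a). Suppose that $\eta\le\|z-\bar z\|\le\epsilon\sqrt N$ and $\|F(z)\|\le\frac\epsilon4\|z-\bar z\|$. Put $h=x-\bar x$ and $k=y-\bar y$, so that $F(z)=P^\perp h+Pk$. If $\|h\|\ge\|z-\bar z\|/2$, then convexity and (15) give

$$
D_{\bar z}(h)\le\langle h,k\rangle\le\epsilon\|h\|^2,
$$

and $h$ is flat. Otherwise $k$ is flat for the dual problem. Step 2 excludes both cases, so $\|F(z)\|\ge\frac\epsilon4\|z-\bar z\|$ in this range.

For a more distant $z$, let $d=(z-\bar z)/\|z-\bar z\|$ and $z'=\bar z+\epsilon\sqrt N d$. Firm nonexpansiveness gives

$$
\|F(z)\|\ge\langle F(z),d\rangle\ge\langle F(z'),d\rangle\ge\frac{\|F(z')\|^2}{\epsilon\sqrt N}\ge\frac{\epsilon^3}{16}\sqrt N .
$$

*Step 4: Proof of* (b). Put $t=\kappa_0^{1/3}$. Since $\|J^{-1}\|_2\ge1$, we may assume that $t^2\le\theta/2$. By Proposition 3.1 and Corollary 3.1(a), it suffices to argue under $\mathbb P_{u,v}$ with $z$ fixed and $\kappa(z)\le\kappa_0$.

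At most $2t^2N$ eigenvalues of $W$ lie in $[t,1-t]$. By duality we may assume that at least $m-t^2N$ of them exceed $1-t$. The span of their eigenvectors meets $V=\{u,v\}^\perp$ in a subspace $V_2$ of dimension at least $m-t^2N-2$.

Represent $L\cap V$ as the kernel of a standard Gaussian map $\Xi:V\to\mathbb R^{m-1}$. In an orthonormal basis of $V_2$, the squared distance from the first column of $\Xi|_{V_2}$ to the span of the others is a $\chi^2$ variable with at most $t^2N+2$ degrees of freedom. Outside a negligible event, some unit $d\in V_2$ therefore has $\|\Xi d\|\le2t\sqrt N$, while the singular values of $\Xi$ are at least $\theta\sqrt N/4$. Hence

$$
\|Jd\|=\|(P-W)d\|\le\|P^\perp d\|+\|(I-W)d\|\le(8/\theta+1)t. \qquad ∎
$$

**Remark 3.1.** If $g$ is polyhedral, then $W$ is an orthogonal projector and $\kappa=0$. By (b), the inverse Jacobian at a bounded KKT point of a random linear program of the form (7) admits no dimension-free bound.

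## 4. Nonsingularity conditions

We return to (1) and assume (A1)–(A3). Constants now depend only on $\theta$ and $\sigma$. Put $L=\ker\mathcal A$ and $\beta=\sigma\sqrt{n/N}$, and let $\iota$ be the indicator function of $\mathbb S^n_+$. The substitutions

$$
X=X_0+\beta x,\qquad g(x)=\beta^{-2}(f+\iota)(X),\qquad p=\sigma\Gamma_1/\beta,\qquad q=\sigma\Gamma_2/\beta
$$

turn (1) into (7). Points of the graph of $\partial g$ correspond to complementary pairs $X=\Pi(Z)$, $Y=\Pi(-Z)$ through

$$
\beta y=\nabla f(X)-Y,\qquad \beta z=Z+\nabla f(\Pi(Z))-X_0. \tag{16}
$$

Since $X$ is a nonexpansive function of $\beta z$, both the map $Z\mapsto\beta z$ and its inverse are $(1+1/\theta)$-Lipschitz.

The argument has two parts. We first verify the boundedness and curvature hypotheses of Theorem 3.1, and then pass from $F$ to Clarke's Jacobians of $E_{\rm FB}$.

**Lemma 4.1.** *With probability at least $1-Ce^{-cn}$, the singular values of $\mathcal A$ lie in $[\theta/4,3]$, and* (1) *has a unique KKT point $\bar{\mathbf w}=(\bar X,\bar\mu,\bar Y)$, which satisfies $\|\bar{\mathbf w}\|\le C\sqrt n$.*

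*Proof.* The estimates of section 2 give the bounds on $\mathcal A$, and also $\|\Gamma_i\|_2\le3$. By (2) and Lemma 2.1, applied to both $L$ and $L^\perp$, we may further assume that

$$
\|G\|\le C\|G\|_*/\sqrt n\qquad\text{for all }G\in L\cup L^\perp. \tag{17}
$$

Put $\tilde f=f-\sigma\langle\Gamma_2,\cdot\rangle$ and $\hat X=X_0+\sigma\Gamma_1$. Both $\hat X$ and $\nabla\tilde f(X_1)$ dominate $\frac\theta2I$. Expanding $\tilde f$ at $X_1$ and using (A2)–(A3), we obtain

$$
\tilde f(X)-\tilde f(\hat X)\ge\tfrac\theta2\operatorname{tr}X-Cn\qquad\text{for all }X\succeq0.
$$

So a minimizer exists, and Slater's condition provides multipliers. The KKT point is almost surely unique by Lemma 3.1.

Since $\bar X-\hat X\in L$ and $\nabla\tilde f(\bar X)-\bar Y\in L^\perp$,

$$
0=\langle\nabla\tilde f(\bar X),\bar X-\hat X\rangle+\langle\hat X,\bar Y\rangle\ge\tfrac\theta2(\operatorname{tr}\bar X+\operatorname{tr}\bar Y)-Cn .
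$$

Applying (17) to $\bar X-\hat X$ gives $\|\bar X\|\le C\sqrt n$, and hence $\|\nabla\tilde f(\bar X)\|\le C\sqrt n$. Applying it to $\nabla\tilde f(\bar X)-\bar Y=-\mathcal A^*\bar\mu$ bounds $\bar Y$ and $\bar\mu$. ∎

On this event $\bar z$ is bounded for a suitable constant $R$, which we now fix. Write $\bar Z=\bar X-\bar Y$.

**Lemma 4.2.** *There is a constant $C_1$ such that, with probability at least $1-Ce^{-cn}$, for every $\epsilon>0$ at most $\epsilon n$ eigenvalues of $\bar Z$ have modulus at most $\exp(-C_1/\epsilon^2)$. In particular, $\bar Z$ is nonsingular.*

*Proof.* For $\eta>0$ let $\psi(t)=t+\max\{-1,\min\{1,t/\eta\}\}$. The matrix function $Z\mapsto\psi(Z)$ is injective and Lipschitz, and $\|\psi(Z)\|\le\|Z\|+\sqrt n$. Almost everywhere, its Jacobian determinant is the product of the divided differences of $\psi$ over the pairs $i\le j$ of eigenvalues. This product is at least $\eta^{-k(k+1)/2}$ if $k$ eigenvalues lie in $[-\eta,\eta]$.

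The matrices with $\|Z\|\le C\sqrt n$ and $k$ such eigenvalues therefore have volume at most $\eta^{k(k+1)/2}\operatorname{vol}((C+1)\sqrt n\,\mathbb B)$. By (16), the corresponding points $z$ have volume at most $C^N\eta^{k(k+1)/2}$. The density of $\bar z$ is at most 1 by Lemma 3.1. With $\eta=\exp(-C_1n^2/k^2)$ and $C_1$ large, the probability that $\bar z$ lies in this set is at most $e^{-N}$. Sum over $k=1,\dots,n$ and use Lemma 4.1. ∎

**Proposition 4.1.** *There is a constant $\kappa_0>0$ such that $\kappa(\bar z)\ge\kappa_0$ with probability at least $1-Ce^{-cn}$.*

*Proof.* By (8) and Corollary 3.1(a) with $\delta=\theta/2$, we may assume that $\operatorname{tr}W$ and $\operatorname{tr}(I-W)$ are both at least $c_3N$, where $c_3=\theta/(2\lambda_0)$. Put $\Omega=\Pi'(\bar Z)$ and $\bar{\mathcal Q}=\nabla^2f(\bar X)$. Differentiating (16) gives

$$
W=\Omega(I+\bar{\mathcal Q}\Omega)^{-1}=\Omega^{1/2}\big(I+\Omega^{1/2}\bar{\mathcal Q}\Omega^{1/2}\big)^{-1}\Omega^{1/2}. \tag{18}
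$$

Thus $\frac\theta2\Omega\preceq W\preceq\Omega\preceq I$. If $w_i$ and $o_i$ are the ordered eigenvalues of $W$ and $\Omega$, then

$$
N\kappa(\bar z)\ge\tfrac\theta2\sum_io_i(1-w_i)\ge\tfrac\theta2\max\big\{\operatorname{tr}(\Omega(I-\Omega)),\ c_3N-\operatorname{tr}(I-\Omega)\big\}.
$$

We are done if $\operatorname{tr}(I-\Omega)\le c_3N/2$. Otherwise, the inequalities $\operatorname{tr}\Omega\le n\operatorname{rank}\bar X$ and $\operatorname{tr}(I-\Omega)\le n\operatorname{rank}\bar Y$ show that both ranks are at least $c_3n/4$. By Lemmas 4.1 and 4.2, each of $\bar X$ and $\bar Y$ then has at least $c_3n/8$ eigenvalues in a fixed interval $[c,C]$. Every pair $(s,t)$ of such eigenvalues, one from each matrix, gives the eigenvalue $s/(s+t)$ of $\Omega$. Hence $\operatorname{tr}(\Omega(I-\Omega))\ge cN$. ∎

For $\rho>0$, let $\mathfrak D_\rho$ be the closed convex hull of the derivatives of $\Phi_{\rm FB}$ at its points of differentiability in the open ball of radius $\rho\sqrt n$ about $(\bar X,\bar Y)$. It contains Clarke's Jacobian of $\Phi_{\rm FB}$ at every point of that ball. Write $G_{++}$ for the compression of $G$ to the range of $\bar X$, and $G_{--}$ for its compression to the range of $\bar Y$, both regarded as elements of $\mathbb S^n$.

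The next lemma is a quantitative relative of [3, Proposition 4.1]. Its proof is given in the appendix.

**Lemma 4.3.** *Assume the conclusions of Lemmas 4.1 and 4.2. For each $\epsilon>0$ there is $\rho=\rho(\epsilon,\theta,\sigma)>0$ such that, for every $\mathcal D\in\mathfrak D_\rho$,*

$$
\|(G,H)\|\le1,\quad\|\mathcal D(G,H)\|\le\rho,\quad\langle G,H\rangle\ge-\rho\quad\Longrightarrow\quad G-G_{++},\ H-H_{--}\in\mathcal N_\epsilon .
$$

**Proposition 4.2.** *There is a constant $\rho>0$ such that, with probability at least $1-Ce^{-cn}$, every operator*

$$
\mathcal W(G,\nu,H)=\big(\mathcal QG+\mathcal A^*\nu-H,\ \mathcal AG,\ \mathcal D(G,H)\big)
$$

*with $\mathcal Q$ self-adjoint, $\theta\bar{\mathcal Q}\preceq\mathcal Q\preceq\theta^{-1}I$ and $\mathcal D\in\mathfrak D_\rho$ is invertible and satisfies $\|\mathcal W^{-1}\|_2\le C$.*

*Proof.* For each $z$ at which $W$ exists, let $X=X_0+\beta x$ and

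$$
\mathcal K(z)=2\big[(I-W-W\nabla^2f(X))\mathcal N_\epsilon+W\mathcal N_\epsilon+\epsilon\mathbb B\big].
$$

By (2) we can fix $\epsilon$ so that $\operatorname{wd}(\mathcal K(z))\le\epsilon_0\sqrt N$. Take $\rho$ from Lemma 4.3, and work on the event where Lemmas 4.1–4.2 and Propositions 3.2 and 4.1 apply.

Suppose that $\|(G,H)\|=1$ and $\|\mathcal W(G,\nu,H)\|\le t\le1$. Then $\|P^\perp G\|\le Ct$ and $\|P(\mathcal QG-H)\|\le t$, so

$$
|\langle G,\mathcal QG\rangle-\langle G,H\rangle|\le Ct.
$$

By (5), $\langle G,H\rangle\le Ct$. It follows that $0\le\langle G,\mathcal QG\rangle\le Ct$ and $\langle G,H\rangle\ge-Ct$. Therefore $\|\mathcal QG\|$, $\|\bar{\mathcal Q}G\|$ and $\|PH\|$ are at most $C\sqrt t$. If $t$ is a small enough constant, Lemma 4.3 applies.

By (18), $W(I+\bar{\mathcal Q})G_{++}=G_{++}$ and $WH_{--}=0$. Hence

$$
(I-W)G=(I-W-W\bar{\mathcal Q})(G-G_{++})+W\bar{\mathcal Q}G,\qquad WH=W(H-H_{--}).
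$$

For small $t$, both $(I-W)PG$ and $WP^\perp H$ belong to $\frac12\mathcal K(\bar z)$, while one of $PG$ and $P^\perp H$ has norm at least $1/2$. This contradicts Proposition 3.2.

We conclude that $\|(G,H)\|\le C\|\mathcal W(G,\nu,H)\|$ for all $(G,\nu,H)$. The first component of $\mathcal W$ and the lower bound on the singular values of $\mathcal A$ give the same estimate for $\|\nu\|$. ∎

Combining these propositions with Theorem 3.1 yields our main result for NLSDPs.

**Theorem 4.1.** *Fix $\theta\in(0,1/2)$ and $\sigma\in(0,\theta/6]$. There are $C,c>0$, depending only on $\theta$ and $\sigma$, such that under* (A1)–(A3) *the following statements hold with probability at least $1-Ce^{-cn}$.*

(a) *The NLSDP* (1) *has a unique KKT point $\bar{\mathbf w}$. The map $E_{\rm FB}$ is differentiable there, and $\|E_{\rm FB}'(\bar{\mathbf w})^{-1}\|_2\le C$.*

(b) *Every $\mathbf w=(X,\mu,Y)$ with $\|\mathbf w-\bar{\mathbf w}\|\ge\exp(-e^{cn^2})$ satisfies*

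$$
\|E_{\rm FB}(\mathbf w)\|\ge c\min\{\|\mathbf w-\bar{\mathbf w}\|,\sqrt n\}. \tag{19}
$$

(c) *If* (A4) *also holds, then every operator in*

$$
\operatorname{conv}\bigcup_{\|\mathbf w-\bar{\mathbf w}\|\le c\sqrt n}\partial E_{\rm FB}(\mathbf w)
$$

*has an inverse of norm at most $C$. Moreover, $\|\mathbf w-\mathbf w'\|\le C\|E_{\rm FB}(\mathbf w)-E_{\rm FB}(\mathbf w')\|$ for all $\mathbf w,\mathbf w'$ in this ball, and* (19) *holds for every $\mathbf w$.*

*Proof.* Lemma 4.2 gives $\bar X+\bar Y\succ0$, so $E_{\rm FB}$ is differentiable at $\bar{\mathbf w}$. Part (a) now follows from Lemma 4.1 and Proposition 4.2 with $\mathcal Q=\bar{\mathcal Q}$.

For (b), let $z$ correspond to $Z=X-Y$ through (16). By (6), the pair $(\Pi(Z),\Pi(-Z))$ lies within $C\|E_{\rm FB}(\mathbf w)\|$ of $(X,Y)$. Using (A2) and the bounds on $\mathcal A$, we obtain

$$
\beta\|F(z)\|\le C\|E_{\rm FB}(\mathbf w)\|,\qquad \|\mathbf w-\bar{\mathbf w}\|\le C\big(\beta\|z-\bar z\|+\|E_{\rm FB}(\mathbf w)\|\big).
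$$

If the second term in the last bracket is the larger one, (19) is immediate. Otherwise apply Theorem 3.1(a), whose hypotheses hold by Lemma 4.1 and Proposition 4.1. Since $\beta\le1$ and $\beta\sqrt N=\sigma\sqrt n$, this gives (19) after $c$ is decreased.

Under (A4), every convex combination $\mathcal Q$ of Hessians of $f$ satisfies $\theta\bar{\mathcal Q}\preceq\mathcal Q\preceq\theta^{-1}I$. Proposition 4.2 therefore covers all the operators in (c). The two-point estimate follows from the mean value theorem for Clarke's Jacobian [11, Proposition 7.1.16]. Taking $\mathbf w'=\bar{\mathbf w}$ removes the restriction in (b). ∎

We end the section with an algorithmic consequence, obtained by the classical error bound argument of Tseng [18]. Let

$$
\mathcal T(X,\mu)=(\nabla f(X)-\sigma\Gamma_2+\mathcal A^*\mu,\ b-\mathcal AX),
$$

and let $\widehat\Pi$ be the projection onto $\mathbb S^n_+\times\mathbb R^m$. Starting from $\mathbf s^0=(0,0)$, the extragradient method with step $t=\theta/6$ is

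$$
\hat{\mathbf s}^k=\widehat\Pi\big(\mathbf s^k-t\mathcal T(\mathbf s^k)\big),\qquad\mathbf s^{k+1}=\widehat\Pi\big(\mathbf s^k-t\mathcal T(\hat{\mathbf s}^k)\big).
$$

**Corollary 4.1.** *Under* (A1)–(A3), *with probability at least $1-Ce^{-cn}$,*

$$
\|\mathbf s^k-(\bar X,\bar\mu)\|\le\varepsilon\sqrt n\qquad\text{whenever }\exp(-e^{cn^2})\le\varepsilon\le\tfrac12\ \text{ and }\ k\ge C\log(1/\varepsilon).
$$

*If* (A4) *also holds, the conclusion is valid for all $\varepsilon\in(0,1/2]$.*

*Proof.* The map $\mathcal T$ is monotone and $(3/\theta)$-Lipschitz. Put $d_k=\|\mathbf s^k-(\bar X,\bar\mu)\|$. The basic extragradient inequality [11, Lemma 12.1.10] gives

$$
d_{k+1}^2\le d_k^2-\tfrac34\|\mathbf s^k-\hat{\mathbf s}^k\|^2 .
$$

In particular $d_k\le d_0\le C\sqrt n$. Let $Y^k$ be the first component of $\mathcal T(\mathbf s^k)$. The projected residual with step $t\le1$ is at least $t$ times the one with step 1. By (6) and (19),

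$$
\|\mathbf s^k-\hat{\mathbf s}^k\|\ge c\|E_{\rm FB}(\mathbf s^k,Y^k)\|\ge cd_k .
$$

This holds as long as $d_k\ge\exp(-e^{cn^2})$, and for every $k$ under (A4). Hence $d_{k+1}\le(1-c)d_k$ in that range. ∎

Each iteration uses two gradients of $f$, two eigenvalue decompositions, and $O(mN)$ further operations. The last quantity is the number of entries of $\mathcal A$.

## 5. Conclusions

For the random convex program (7), we showed that the curvature $\kappa$ at a bounded KKT point decides, with high probability, whether the KKT system is well conditioned uniformly in the dimension. The semidefinite cone supplies this curvature under (A1)–(A3), whereas polyhedral functions never do. For the model (1), the qualitative nonsingularity theory of the FB system thus becomes a dimension-free estimate, which under (A4) holds on a ball of radius proportional to $\sqrt n$.

The proofs use convexity, rotationally invariant constraints with $m$ proportional to $N$, and a fixed noise level $\sigma>0$. We have not optimized the constants, and we do not know whether the doubly exponentially small ball can be removed from Theorem 3.1(a).

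## Appendix

*Proof of Lemma 4.3.* Let $\epsilon_1>0$ and $\rho\in(0,1)$. By Lemmas 4.1 and 4.2 there is $\eta\in(0,1)$, depending only on $\epsilon_1,\theta,\sigma$, such that all but $\epsilon_1n$ eigenvalues of $\bar S=\bar X+\bar Y$ lie in $[\eta,1/\eta]$. Let $\bar P$ be the corresponding spectral projector. Call $\Lambda\in\mathbb S^n$ a *test matrix* if $\Lambda=\bar P\Lambda\bar P$ and $\|\Lambda\|_2\le1$. For such a matrix put

$$
G'=\mathcal L_{\bar X}\Lambda,\qquad H'=-\mathcal L_{\bar Y}\Lambda .
$$

Both matrices have Frobenius norm at most $C\sqrt n$ and operator norm at most $2/\eta$. In this proof, $C$ does not depend on $\epsilon_1$, $\eta$ or $\rho$.

*Step 1: Two estimates for $\mathcal D$.* We claim that every $\mathcal D\in\mathfrak D_\rho$ satisfies

$$
\big\|\mathcal D^*\mathcal L_{\bar S}\Lambda-(\mathcal L_{\bar Y}\Lambda,\mathcal L_{\bar X}\Lambda)\big\|\le C\rho\sqrt n,\qquad\|\mathcal D(G',H')\|\le C\eta^{-2}\sqrt{\rho n}. \tag{20}
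$$

Both conditions are closed and convex in $\mathcal D$. We may therefore assume that $\mathcal D$ is given by (4) at a point $(X,Y)$ of the ball. Then $\|\mathcal D\|_2\le1+\sqrt2$, and the matrices $S-\bar S$, $S-X-\bar Y$ and $S-Y-\bar X$ have norm at most $2\rho\sqrt n$. The first estimate follows from the identity

$$
\mathcal D^*\mathcal L_S\Lambda=(\mathcal L_{S-X}\Lambda,\mathcal L_{S-Y}\Lambda).
$$

For the second, put $\Delta=\mathcal D(G',H')$. The operators $\mathcal L_{\bar X}$ and $\mathcal L_{\bar Y}$ commute, so $\mathcal L_{\bar Y}G'+\mathcal L_{\bar X}H'=0$. Hence

$$
\|\mathcal L_S\Delta\|=\|\mathcal L_{S-X-\bar Y}G'+\mathcal L_{S-Y-\bar X}H'\|\le C\rho\sqrt n/\eta .
$$

Let $P_0$ be the spectral projector of $S$ for $[0,\sqrt\rho]$. Working in an eigenbasis of $S$, we obtain

$$
\|\Delta-P_0\Delta P_0\|\le C\sqrt{\rho n}/\eta.
$$

By (4), the block $P_0\Delta P_0$ does not change if we subtract from $G'$ and $H'$ their compressions to the kernel of $P_0$. Since $G'=\bar PG'$ and $H'=\bar PH'$, it follows that

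$$
\|P_0\Delta P_0\|\le C(\|P_0G'\|+\|P_0H'\|)\le\frac C\eta\|P_0\bar P\|\le\frac C{\eta^2}\|P_0\bar S\|\le\frac{C}{\eta^2}\sqrt{\rho n}.
$$

The last step uses $\|P_0S\|\le\sqrt{\rho n}$ and $\|S-\bar S\|\le\rho\sqrt n$. This proves (20).

*Step 2: Testing the given pair.* Let $(G,H)$ satisfy the hypotheses of the lemma. Pairing it with the first estimate in (20) gives

$$
|\langle\Lambda,\mathcal L_{\bar Y}G+\mathcal L_{\bar X}H\rangle|\le C\rho\sqrt n .
$$

Next, following Minty's monotonicity argument, apply (5) to $(G,H)\pm\sqrt{\rho/n}\,(G',H')$. Using $\langle G,H\rangle\ge-\rho$, the bound $|\langle G',H'\rangle|\le Cn$, and the second estimate in (20), we get

$$
\sqrt{\rho/n}\,\big|\langle\Lambda,\mathcal L_{\bar X}H-\mathcal L_{\bar Y}G\rangle\big|\le C\rho/\eta^2 .
$$

Together, these two inequalities show that every test matrix satisfies

$$
|\langle\mathcal L_{\bar Y}\Lambda,G\rangle|+|\langle\mathcal L_{\bar X}\Lambda,H\rangle|\le C\eta^{-2}\sqrt{\rho n}. \tag{21}
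$$

*Step 3: The nuclear norm.* Let $M\in\mathbb S^n$ satisfy $\|M\|_2\le1$, and put $M'=M-M_{++}$. Then

$$
\langle M,G-G_{++}\rangle=\langle M',G\rangle,\qquad\|M'\|_2\le2,\qquad\|M'-\bar PM'\bar P\|\le4\sqrt{\epsilon_1n}.
$$

In an eigenbasis of $\bar Z$, let $\alpha$ and $\gamma$ index the positive and negative eigenvalues retained by $\bar P$. Put $D=\bar Y_{\gamma\gamma}\succeq\eta I$. Since $M'_{\alpha\alpha}=0$, we have $\bar PM'\bar P=\mathcal L_{\bar Y}\Lambda$, where the only nonzero blocks of $\Lambda$ are

$$
\Lambda_{\alpha\gamma}=\Lambda_{\gamma\alpha}^T=M'_{\alpha\gamma}D^{-1},\qquad\Lambda_{\gamma\gamma}=\int_0^\infty e^{-tD}M'_{\gamma\gamma}e^{-tD}\,dt .
$$

This matrix has $\|\Lambda\|_2\le3/\eta$, so $\eta\Lambda/3$ is a test matrix. Applying (21) and taking the supremum over $M$, we find

$$
\|G-G_{++}\|_*\le\big(4\sqrt{\epsilon_1}+C\eta^{-3}\sqrt\rho\big)\sqrt n .
$$

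Interchanging $\bar X$ and $\bar Y$ gives the same bound for $\|H-H_{--}\|_*$. To finish, choose $\epsilon_1=\epsilon^2/64$, which fixes $\eta$, and then choose $\rho$ so that $C\eta^{-3}\sqrt\rho\le\epsilon/2$. ∎
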